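\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bC}{\boldsymbol{C}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bmn}{\boldsymbol{m}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
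\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\zero}{\boldsymbol{0}}
\DeclareMathOperator{\vc}{vec}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Stability of\\ Multitask Diffusion Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multitask diffusion LMS allows clusters of nodes to estimate distinct but related parameter vectors. Chen, Richard and Sayed established its stability in the mean and in the mean-square sense by two separate arguments, and obtained a step-size condition for the latter by discarding second-order terms. In this paper, we give a short proof of both results. One convexity inequality yields the step-size conditions, and one triangle inequality, applied to a delayed copy of the network, yields convergence. The stability proof requires no variance relation and no approximation, and it gives an explicit step-size range for exact mean-square stability. The transient and steady-state formulas for the mean-square deviation follow in a few lines. Examples show that the constants in the step-size range cannot be improved.
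\end{abstract}

\section{Introduction}

Diffusion strategies enable the nodes of a network to learn from streaming data by alternating local adaptation with local averaging~\cite{Sayed}. In the multitask strategy of Chen, Richard and Sayed~\cite{CRS}, each cluster of nodes has its own target, and a quadratic penalty draws neighboring clusters together. The main result of~\cite{CRS} is that this strategy is stable in the mean and in the mean-square sense (Theorems~1 and~2 there). Its transient and steady-state mean-square deviation (MSD) are then computed (Theorems~3 and~4).

The original proof has several stages. The mean is treated through properties of the block maximum norm taken from~\cite{Sayed}. A weighted variance relation is then derived, vectorized and iterated. Because the penalty biases the estimates, this produces a convolution with the mean error, which is bounded in a specially chosen matrix norm. Finally, the matrix $\bK$ that propagates second moments is replaced by an approximation, whose stability is inherited from the mean. Later analyses of related algorithms keep this general plan~\cite{CRS15,Async,Wang}. A second line of work locates the fixed point of the noiseless iteration by a contraction argument, and then estimates the gradient noise around that point~\cite{Pareto,Graphs,Larsson}. This covers non-quadratic costs, but its stability estimates bound the error without showing that it converges. Convergence in distribution was recently proved for decentralized stochastic gradient descent in~\cite{Versini}. That result assumes symmetric weights and almost surely co-coercive gradients, so it covers neither the asymmetric weights of~\cite{CRS} nor Gaussian regressors.

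Our proof rests on two observations. First, once the step-size $\mu$ is rescaled to $\mu/(1-\mu\eta)$, where $\eta$ is the strength of the penalty, the homogeneous error update is a convex combination of ordinary LMS steps and of unchanged errors. A single inequality therefore gives stability of the exact matrix $\bK$, and the mean result is its deterministic case. Second, if the network is compared with a copy switched on one instant later, the noise and the bias cancel, so neither has to be estimated. The block-norm lemmas, the convolution, the special norm and the approximation all drop out. The variance relation is needed only to evaluate the MSD.

The tools themselves are not new. Convexity was used to pass nodewise mean-square errors through stochastic matrices in~\cite{ChenSayed,Pareto}. The penalty was turned into an averaging step in~\cite{Wang,Graphs}, by modifying the algorithm; here the algorithm is unchanged. Comparing trajectories driven by the same data is the standard method for iterated random functions~\cite{Letac,DF}, and has been applied to stochastic approximation in~\cite{DDB,Huo}. Our fourth-moment condition is of the type used for a single LMS filter in~\cite{BM}, and the use of Kronecker powers for moments of random matrix products goes back to~\cite{Bellman}. Our contribution is to combine these ideas into a direct proof of the theorems of~\cite{CRS}. No result from the cited works is used in the proofs.

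Sections~II and~III set out the model and its error recursion. Section~IV proves the four theorems, numbered as in~\cite{CRS}. Section~V examines the hypotheses through examples, and Section~VI concludes.

\section{Network model and multitask learning}

We keep the notation of~\cite{CRS} where possible, with the following conventions.
\begin{tabbing}
\hspace{0.5cm}\=$\col\{\cdot\}$, $\vc(\cdot)$\hspace{0.8cm}\=Stacking of vectors, and of the columns of a matrix.\\
\>$\otimes$\>Kronecker product.\\
\>$\bR\preceq\bR'$\>The matrix $\bR'-\bR$ is positive semi-definite.\\
\>$\|\bu\|^2_{\bsig}$\>The form $\bu^\top\bSig\bu$, where $\bSig$ is symmetric and $\bsig=\vc(\bSig)$.
\end{tabbing}
A matrix is \emph{stable} if its spectral radius is less than one. Equivalently, its powers tend to zero, in which case they do so geometrically.

The network has $N$ nodes, partitioned into clusters. At time $n\geq0$, node $k$ observes a regressor $\bx_k(n)\in\mathbb{R}^L$ and the scalar
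\begin{equation}\label{eq:model}
d_k(n)=\bx_k^\top(n)\,\bw_k^\star+z_k(n).
\end{equation}
The target $\bw_k^\star$ is common to all nodes of a cluster. Each noise sequence $z_k$ is i.i.d., has mean zero and variance $\sigma_{z,k}^2$, and is independent of the regressors and of the other noise sequences. For $\mu>0$ and $\eta\geq0$, the strategy of~\cite{CRS} is
\begin{equation}\label{eq:algo}
\begin{split}
\bpsi_k(n+1)&=\bw_k(n)+\mu\sum_{\ell}c_{\ell k}\big(d_\ell(n)-\bx_\ell^\top(n)\bw_k(n)\big)\bx_\ell(n)
+\mu\eta\sum_{\ell}\rho_{k\ell}\big(\bw_\ell(n)-\bw_k(n)\big),\\
\bw_k(n+1)&=\sum_{\ell}a_{\ell k}\,\bpsi_\ell(n+1).
\end{split}
\end{equation}
The matrices $\bA=[a_{\ell k}]$, $\bC=[c_{\ell k}]$ and $\bP=[\rho_{k\ell}]$ are nonnegative, with $\bA^\top\one=\bC\one=\bP\one=\one$. The entries $a_{\ell k}$ and $c_{\ell k}$ vanish unless $\ell$ and $k$ lie in the same cluster. Since $\rho_{kk}$ has no effect on~\eqref{eq:algo}, a node with no neighbor outside its cluster is accommodated by $\rho_{kk}=1$, as in~\cite{Async}.

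\begin{assumption}[Independent regressors]\label{as:indep}
The vectors $\col\{\bx_1(n),\dots,\bx_N(n)\}$ are i.i.d.\ over time, with $\bR_{x,k}=E\{\bx_k(n)\bx_k^\top(n)\}$ positive definite. The initial estimates are square integrable and independent of the data.
\end{assumption}

The analysis in~\cite{CRS} also assumes that the regressors are independent over space, which we shall not need.

\section{Problem formulation}

Define
\begin{equation}
\bH_k(n)=\sum_\ell c_{\ell k}\,\bx_\ell(n)\bx_\ell^\top(n),\qquad
\bR_k=E\{\bH_k(n)\}=\sum_\ell c_{\ell k}\,\bR_{x,\ell}.
\end{equation}
We take every $\bR_k$ to be positive definite, which means that $\bC$ has no zero column. This is tacit in~\cite{CRS}, whose step-size condition can fail without it. Section~\ref{sec:zero} treats zero columns and shows that our proof covers every case in which the condition is valid.

Let $\bw^\star=\col\{\bw_k^\star\}$ and $\bv(n)=\col\{\bv_k(n)\}$, with $\bv_k(n)=\bw_k(n)-\bw_k^\star$. Put $\bH(n)=\diag\{\bH_k(n)\}$, $\bA_I=\bA\otimes\bI_L$, $\bC_I=\bC\otimes\bI_L$ and $\bQ=(\bI_N-\bP)\otimes\bI_L$. Targets agree within clusters, so $\bA_I^\top\bw^\star=\bw^\star$, and the residual in~\eqref{eq:algo} equals $z_\ell(n)-\bx_\ell^\top(n)\bv_k(n)$ whenever $c_{\ell k}\neq0$. Thus~\eqref{eq:algo} reads
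\begin{equation}\label{eq:v}
\bv(n+1)=\bB(n)\,\bv(n)+\mu\,\bg(n)-\mu\eta\,\br,
\end{equation}
where
\begin{equation}
\bB(n)=\bA_I^\top\big[\bI-\mu(\bH(n)+\eta\,\bQ)\big],\qquad
\bg(n)=\bA_I^\top\bC_I^\top\col\{\bx_k(n)z_k(n)\},\qquad
\br=\bA_I^\top\bQ\,\bw^\star.
\end{equation}
The problem is to prove that
\begin{equation}
\bmn(n)=E\{\bv(n)\}\qquad\text{and}\qquad e_n(\bsig)=E\{\|\bv(n)\|^2_{\bsig}\}
\end{equation}
converge, and to evaluate them. We write $\bB=E\{\bB(n)\}$ and $\bPhi(n)=\bB(n-1)\cdots\bB(0)$, with $\bPhi(0)=\bI$.

The data enter the proofs through three properties only. The pairs $(\bH(n),\bg(n))$ are i.i.d.\ and independent of $\bv(0)$; each $\bH_k(n)$ is symmetric with mean $\bR_k$; and $\bg(n)$ is square integrable with $E\{\bg(n)\,|\,\bH(n)\}=\zero$. These properties persist if each $\bH_k(n)$ is replaced by the constant $\bR_k$ and $\bg(n)$ is left unchanged. We call the result the \emph{frozen recursion}. It has $\bB(n)=\bB$, and everything proved below applies to it as well.

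\section{Mean-Square Error Performance Analysis}

Model~\eqref{eq:model} and Assumption~\ref{as:indep} are in force throughout. All the step-size conditions come from the following estimate.

\begin{lemma}[Contraction]\label{lem}
Suppose that $\beta>0$ satisfies
\begin{equation}\label{eq:beta}
E\{\bH_k^2(n)\}\preceq\beta\,\bR_k\quad\text{for all }k,
\end{equation}
and that
\begin{equation}\label{eq:step}
0<\mu<\frac{2}{\beta+2\eta}.
\end{equation}
Then $\bPhi(n)\to\zero$ in mean square.
\end{lemma}

\begin{IEEEproof}
Put $\theta=\mu\eta$. Condition~\eqref{eq:step} says that $\theta<1$ and that $\nu=\mu/(1-\theta)$ lies in $(0,2/\beta)$. Expanding the square and using~\eqref{eq:beta},
\begin{equation}\label{eq:lms}
E\{(\bI-\nu\bH_k(n))^2\}\preceq q_k\bI,\qquad q_k=1-\nu(2-\nu\beta)\,\lambda_{\min}(\bR_k)<1.
\end{equation}
For any $\bu=\col\{\bu_k\}$, the $k$-th block of $\bB(n)\bu$ is the convex combination
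\begin{equation}\label{eq:convex}
\sum_\ell a_{\ell k}\Big[(1-\theta)\,(\bI-\nu\bH_\ell(n))\,\bu_\ell+\theta\sum_j\rho_{\ell j}\,\bu_j\Big].
\end{equation}
Fix a column index, let $\bu$ be that column of $\bPhi(n)$, and put $s_k(n)=E\{\|\bu_k\|^2\}$. Since $\bu$ is independent of $\bH(n)$, convexity of $\|\cdot\|^2$ and~\eqref{eq:lms} give
\begin{equation}\label{eq:s}
s_k(n+1)\leq\sum_\ell a_{\ell k}\Big[(1-\theta)\,q_\ell\,s_\ell(n)+\theta\sum_j\rho_{\ell j}\,s_j(n)\Big].
\end{equation}
Hence each step multiplies $\max_k s_k(n)$ by at most $(1-\theta)\max_\ell q_\ell+\theta<1$.
\end{IEEEproof}

\subsection{Mean error behavior analysis}

\begin{theorem}[Stability in the mean]\label{th:mean}
If $\bB$ is stable then, from any initial condition, $\bmn(n)$ converges to
\begin{equation}\label{eq:bias}
\bmn(\infty)=\mu\eta\,(\bB-\bI)^{-1}\br.
\end{equation}
The matrix $\bB$ is stable whenever
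\begin{equation}\label{eq:stepmean}
0<\mu<\frac{2}{\max_k\lambda_{\max}(\bR_k)+2\eta}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
By~\eqref{eq:v} and independence, $\bmn(n+1)=\bB\bmn(n)-\mu\eta\,\br$. Thus $\bmn(n)-\bmn(\infty)=\bB^n(\bmn(0)-\bmn(\infty))\to\zero$. For the second claim, apply Lemma~\ref{lem} to the frozen recursion, where $\bPhi(n)=\bB^n$ and~\eqref{eq:beta} holds with $\beta=\max_k\lambda_{\max}(\bR_k)$.
\end{IEEEproof}

\subsection{Mean-square error behavior analysis}

The mean-square results of~\cite{CRS} are stated in terms of
\begin{equation}
\bK=E\{\bB^\top(n)\otimes\bB^\top(n)\},\qquad\text{for which}\qquad
\bK\bsig=\vc\big(E\{\bB^\top(n)\,\bSig\,\bB(n)\}\big).
\end{equation}
As this definition presupposes, the regressors now have finite fourth moments. Condition~\eqref{eq:beta} then holds for some finite $\beta$, so it is not an additional hypothesis.

\begin{theorem}[Mean-square stability]\label{th:ms}
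If $\bK$ is stable, then $\bB$ is stable, and $e_n(\bsig)$ has a finite limit for every positive semi-definite $\bSig$ and every initial condition. The matrix $\bK$ is stable under~\eqref{eq:beta}--\eqref{eq:step}. Its small step-size approximation $\bB^\top\otimes\bB^\top$ is stable under~\eqref{eq:stepmean}.
\end{theorem}

\begin{IEEEproof}
By independence, $\bK^n=E\{\bPhi^\top(n)\otimes\bPhi^\top(n)\}$, whose entries are all the second moments of $\bPhi(n)$. So $\bK$ is stable if and only if $\bPhi(n)\to\zero$ in mean square, and in that case $\bB^n=E\{\bPhi(n)\}\to\zero$. The two step-size claims are therefore Lemma~\ref{lem}, for~\eqref{eq:v} and for the frozen recursion respectively.

To prove convergence, let $\bv'$ follow~\eqref{eq:v} for $n\geq1$ with the same data as $\bv$, starting from $\bv'(1)=\bv(0)$. The data are i.i.d., so $\bv'(n+1)$ has the distribution of $\bv(n)$. The driving terms cancel in the difference $\bdel=\bv-\bv'$, leaving $\bdel(n+1)=\bB(n)\bdel(n)$ with $\bdel(n)$ independent of $\bB(n)$. The triangle inequality for the seminorm $(E\{\|\cdot\|^2_{\bsig}\})^{1/2}$ gives
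\begin{equation}
\Big|\sqrt{e_{n+1}(\bsig)}-\sqrt{e_n(\bsig)}\Big|
\leq\sqrt{E\{\|\bdel(n+1)\|^2_{\bsig}\}}
=\sqrt{E\{\|\bv(1)-\bv(0)\|^2_{\bK^n\bsig}\}}.
\end{equation}
The right-hand side decays geometrically when $\bK$ is stable, so $\sqrt{e_n(\bsig)}$ converges.
\end{IEEEproof}

This completes the proof of stability. It remains to evaluate the MSD, $\zeta(n)=\frac1N E\{\|\bv(n)\|^2\}=e_n(\bsig_0)$, where $\bsig_0=\frac1N\vc(\bI_{LN})$. Let
\begin{equation}
\bG=E\{\bg(n)\bg^\top(n)\}=\bA_I^\top\bC_I^\top\diag\{\sigma_{z,k}^2\bR_{x,k}\}\,\bC_I\bA_I,
\end{equation}
and introduce the row vectors
\begin{equation}
\bb=\mu^2\vc(\bG)^\top+\mu^2\eta^2(\br\otimes\br)^\top,\qquad
\bh(n)=\big(\bB\bmn(n)\otimes\br\big)^\top.
\end{equation}
Expand the weighted square of~\eqref{eq:v} and take expectations. The cross terms containing $\bg(n)$ vanish, and for every symmetric $\bSig$ we obtain
\begin{equation}\label{eq:var}
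e_{n+1}(\bsig)=e_n(\bK\bsig)+\big(\bb-2\mu\eta\,\bh(n)\big)\bsig.
\end{equation}

\begin{theorem}[Transient MSD]\label{th:transient}
For every step-size and every $n\geq0$,
\begin{align}
\zeta(n+1)&=\zeta(n)+\bb\,\bK^n\bsig_0-E\{\|\bv(0)\|^2_{(\bI-\bK)\bK^n\bsig_0}\}-2\mu\eta\,\big(\bGam(n)+\bh(n)\big)\bsig_0,\label{eq:zeta}\\
\bGam(n+1)&=\bGam(n)\,\bK+\bh(n)\,(\bK-\bI),\qquad\bGam(0)=\zero.\label{eq:Gamma}
\end{align}
\end{theorem}

\begin{IEEEproof}
Put $D_n(\bsig)=e_{n+1}(\bsig)-e_n(\bsig)+2\mu\eta\,(\bGam(n)+\bh(n))\bsig$. Using~\eqref{eq:var} at times $n+1$ and $n$, and then~\eqref{eq:Gamma},
\begin{equation}
D_{n+1}(\bsig)=e_{n+1}(\bK\bsig)-e_n(\bK\bsig)+2\mu\eta\,\big(\bGam(n+1)+\bh(n)\big)\bsig=D_n(\bK\bsig).
\end{equation}
Hence $D_n(\bsig_0)=D_0(\bK^n\bsig_0)$. This is~\eqref{eq:zeta}, because~\eqref{eq:var} gives $D_0(\bsig)=\bb\,\bsig-e_0((\bI-\bK)\bsig)$.
\end{IEEEproof}

\begin{theorem}[Steady-state MSD]\label{th:steady}
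If $\bK$ is stable then, with $\bmn(\infty)$ as in~\eqref{eq:bias},
\begin{equation}\label{eq:steady}
\lim_{n\to\infty}\zeta(n)=\Big[\bb-2\mu\eta\,\big(\bB\bmn(\infty)\otimes\br\big)^\top\Big](\bI-\bK)^{-1}\bsig_0.
\end{equation}
\end{theorem}

\begin{IEEEproof}
Take $\bsig=(\bI-\bK)^{-1}\bsig_0=\sum_{i\geq0}\bK^i\bsig_0$, which represents a positive semi-definite matrix. Since $\bK\bsig=\bsig-\bsig_0$, relation~\eqref{eq:var} becomes $\zeta(n)=e_n(\bsig)-e_{n+1}(\bsig)+(\bb-2\mu\eta\,\bh(n))\bsig$. Let $n\to\infty$ and apply Theorems~\ref{th:mean} and~\ref{th:ms}.
\end{IEEEproof}

With $\bb$, $\bh(n)$ and $\bsig_0$ written out, \eqref{eq:zeta}, \eqref{eq:Gamma} and~\eqref{eq:steady} are the formulas of~\cite{CRS}. The approximate model used there, with $\bB^\top\otimes\bB^\top$ in place of $\bK$, is the exact model of the frozen recursion. Theorems~\ref{th:ms}--\ref{th:steady} therefore also cover that model, over the whole range~\eqref{eq:stepmean}.

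\section{Illustrative examples}

\subsection{Gaussian regressors}

Let $\bC=\bI_N$ and let the regressors be zero-mean Gaussian. Then $E\{\bH_k^2(n)\}=2\bR_{x,k}^2+\tr(\bR_{x,k})\bR_{x,k}$. By Theorem~\ref{th:ms}, the network is mean-square stable for all $\bA$ and $\bP$ when
\begin{equation}
0<\mu<\frac{2}{\max_k\{2\lambda_{\max}(\bR_{x,k})+\tr(\bR_{x,k})\}+2\eta}.
\end{equation}
For $N=L=1$, unit input variance and $\eta=0$, this is the classical range $\mu<2/3$~\cite{FW}. It is exact, since $\bK=1-2\mu+3\mu^2$. Condition~\eqref{eq:stepmean} allows all $\mu<2$ in this case, so it cannot replace~\eqref{eq:step} for the exact matrix $\bK$.

\subsection{Two coupled nodes}

Take two single-node clusters with $L=1$, $\rho_{12}=\rho_{21}=1$, and regressors equal to $\pm\sqrt{\beta}$. Then~\eqref{eq:beta} holds with equality, and $\bB(n)$ is deterministic with eigenvalues $1-\mu\beta$ and $1-\mu(\beta+2\eta)$. Both $\bB$ and $\bK$ are stable exactly on the range~\eqref{eq:step}. No larger range depending only on $\beta$ and $\eta$ is possible.

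\subsection{Nodes that use no data}\label{sec:zero}

Consider the clusters $\{1,2\}$ and $\{3,4\}$, with $\bA=\bI_4$, $c_{11}=c_{21}=c_{33}=c_{43}=1$ and $\rho_{13}=\rho_{31}=\rho_{24}=\rho_{42}=1$. These weights meet the constraints of~\cite{CRS}, but $\bR_2=\bR_4=\zero$. For every $\mu$, the matrix $\bB$ fixes $\col\{\zero,\bu,\zero,\bu\}$ for all $\bu\in\mathbb{R}^L$. It is not stable, and the bias~\eqref{eq:bias} is undefined.

An eigenvalue at one is the only obstruction. \emph{If $\bC$ has zero columns, all the results above remain true provided that $\bI-\bB$ is invertible.} A related result for single-task networks with uninformed nodes appears in~\cite{Tu}.

Only Lemma~\ref{lem} needs checking. If column $k$ of $\bC$ vanishes, then $\bH_k(n)=\zero$, condition~\eqref{eq:beta} is trivial at node $k$, and $q_k=1$. Inequality~\eqref{eq:s} still holds. In vector form it reads $\bs(n+1)\leq\bM\bs(n)$, where
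\begin{equation}
\bM=\bA^\top\big[(1-\theta)\diag\{q_k\}+\theta\bP\big]
\end{equation}
is nonnegative with row sums at most one. The entries of $\bM^n\one$ are thus nonincreasing in $n$. Let $S$ index those that equal one for all $n$. If $S$ is empty, some power of $\bM$ has all its row sums below one, so $\bM^n\to\zero$ and the lemma follows.

Otherwise, $\bM^{n+1}\one=\bM(\bM^n\one)$ shows that each row $k\in S$ of $\bM$ sums to one and is supported in $S$. The row sum forces $q_\ell=1$, that is, $\bR_\ell=\zero$, whenever $a_{\ell k}>0$. The block rows of $\bB$ indexed by $S$ then coincide with those of $\bM\otimes\bI_L$. After reordering the nodes, $\bB$ is block triangular with a stochastic diagonal block, so $\bI-\bB$ is singular.

\section{Conclusion and perspectives}

We derived the stability of multitask diffusion LMS from the convex combination~\eqref{eq:convex} and a comparison with a delayed copy. For the mean alone, the saving over the block-norm argument is modest. The gain is that the same estimate settles the exact mean-square problem, and that convergence requires no bound on the noise or the bias. The delayed copy relies on the recursion being affine and the data being i.i.d. Whether an equally short argument exists for non-quadratic penalties, or for temporally correlated regressors, is not addressed here.

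\end{document}
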